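# Nearly Optimal Mutual Information Bounds for Trainability in Quantum Policy Gradient Pipelines

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy gradient methods train quantum policies from sampled rewards, and one would like to tell from the same samples when the gradient has vanished. Jeong, Ji and Jeong bounded the scaled gradient norm using MI-TET, the conditional mutual information between the action and the binned return. Their bound contains an additive error $G_{\max}\Delta/2$, where $\Delta$ is the bin width, and this error dominates in their experiments. We show that for discounted returns, with the same bins and no further assumption, the error can be multiplied by $O(\ln B\sqrt{\ell/N})$. Here $B$ is the number of bins, $N$ is the effective horizon, and $\ell=1+\ln\frac1{1-\gamma}$. We also reduce the information term. A one-qubit policy shows that the resulting bound is optimal up to logarithmic factors. The proof combines an entropy budget, an incidence count for bin edges, and a lower bound for linear forms in two logarithms. Without discounting, the original error term is sharp in general, although a similar gain holds for integer rewards.

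## I. Introduction

Reinforcement learning trains an agent from rewards when correct actions cannot be listed in advance. Policy gradient methods do this by gradient ascent on the expected return [2], and they apply directly to policies given by parameterized quantum circuits (PQCs) [3]. Such circuits can have very small gradients [4, 5], so it is useful to have a statistic of the observed trajectories that detects this.

Jeong, Ji and Jeong [1] proposed MI-TET for this purpose. Their main trainability theorem bounds the gradient by an information term plus a binning error. They identify the binning error as the main reason the bound is loose in practice. It also restricts their prescreening rule, which cannot certify a gradient below that error even when MI-TET is zero. More bins reduce the error, but they make the histograms sparse.

The argument of [1] charges the largest possible rounding error at every time step. In this work we show that a discounted process cannot incur that error at every step. All the returns in an episode are affine images of one total return, and discounting keeps changing the spacing of the bin edges relative to it. As a result, the binning error decays like the inverse square root of the effective horizon, up to logarithms.

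We prove a matching lower bound, again up to logarithms. We also treat the other two cases covered in [1], undiscounted returns and action values. In each we sharpen the information term and show that the binning error cannot be reduced in general.

## II. Preliminary

### A. Policy Gradient Fundamentals

Consider a Markov decision process with finitely many actions, reward function $R(s,a)$, horizon $T$, discount $\gamma\in(0,1]$, and a differentiable policy $\pi_\theta$. Put

$$G_t=\sum_{j=t}^{T-1}\gamma^{j-t}R(S_j,A_j),\qquad Q_t=\mathbb E[G_t\mid S_t,A_t],\qquad N=\sum_{t=0}^{T-1}\gamma^t,\qquad c_t=\frac{\gamma^t}{N}.$$

The effective horizon $N$ is of order $\min\{T,(1-\gamma)^{-1}\}$. For the scaled objective $\eta'=\mathbb E[G_0]/N$, the policy gradient identity [2] reads

$$\nabla_\theta\eta'=\sum_{t=0}^{T-1}c_t\,\mathbb E\big[\nabla_\theta\ln\pi_\theta(A_t|S_t)\,Y_t\big],\tag{1}$$

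where the signal is either $Y_t=G_t$ or $Y_t=Q_t$. As in [1], we assume that at the current parameter $\|\nabla_\theta\ln\pi_\theta(a|s)\|\le G_{\max}$, and that $Y_t\in[Y_{\min},Y_{\max}]$ for all $t$. Information is measured in nats.

### B. Quantum Policy Gradient Framework

A softmax-PQC policy [3] has the form $\pi_\theta(a|s)\propto\exp(\beta\langle O_a\rangle_{s,\theta})$. Our upper bounds hold for all policies satisfying the assumptions above.

Our lower bounds need only one qubit. Take actions $a=\pm1$, observables $O_a=aZ$, and the state $R_y(\pi/2-\theta)|0\rangle$, so that $\pi_\theta(a|s)\propto e^{\beta a\sin\theta}$. At $\theta=0$ the actions are independent uniform signs, the score is $\beta a$, and $G_{\max}=\beta$. We call this the *reference policy*.

### C. Earlier Bounds on Trainability

In the notation of Section III A, Theorem 3 of [1] states that

$$\|\nabla_\theta\eta'\|\le G_{\max}\,\sigma\sqrt{2M}+G_{\max}\Delta/2.\tag{2}$$

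We know of no later improvement of (2).

Bounds that ignore mutual information can exploit the horizon. For rewards bounded by $R_{\max}$, the unscaled gradient is $O(G_{\max}R_{\max}(1-\gamma)^{-3/2})$ [6]. When $T\ge(1-\gamma)^{-1}$ and the bins span all possible returns, this gives

$$\|\nabla_\theta\eta'\|=O\big(G_{\max}B\Delta/\sqrt N\big).\tag{3}$$

So at $M=0$, bounds (2) and (3) together give order $G_{\max}\Delta\min\{1,B/\sqrt N\}$. We replace the factor $B$ by logarithms.

Several of our tools are known. Action–return information and its chain rule along a trajectory appear in work on credit assignment [7]. The variance recursion is due to Sobel [8], and was used to improve horizon dependence in [9]. Binary-entropy refinements of Pinsker's inequality, like our Theorem 1, are standard; see for example [10]. Our incidence count is a weighted form of the Kővári–Sós–Turán argument [11], and the arithmetic input is Matveev's theorem [12, 13]. Our undiscounted example uses the binary-search property of thresholds familiar from online learning [14]. Random dithering is a classical way to remove rounding bias [15], but it changes the statistic. We keep the fixed bins of [1].

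## III. Main Results

### A. Formulation of MI-TET

**Definition 1 (Instantaneous MI-TET [1]).** Fix $B\ge2$. Let $\Delta=(Y_{\max}-Y_{\min})/B$ and $b_k=Y_{\min}+(k-1)\Delta$. The bins are $[b_k,b_{k+1})$ for $1\le k\le B$, with the last one closed. Let $\tilde Y_t$ be the index of the bin containing $Y_t$, and let $g(k)=b_k+\Delta/2$.

Draw $J$ independently of the trajectory with $\Pr(J=t)=c_t$, and set $\bar S=(J,S_J)$, $A=A_J$, $\tilde Y=\tilde Y_J$. MI-TET and the associated variance are

$$M=I(A;\tilde Y\mid\bar S),\qquad \sigma^2=\mathbb E\operatorname{Var}\big(g(\tilde Y)\mid\bar S\big).$$

We call $b_2,\dots,b_B$ the *edges*. For $|x|\le1$ define

$$\phi(x)=\tfrac{1+x}2\ln(1+x)+\tfrac{1-x}2\ln(1-x)=\sum_{j\ge1}\frac{x^{2j}}{2j(2j-1)}.$$

Let $\psi$ be the inverse of $\phi:[0,1]\to[0,\ln2]$, extended by $\psi=1$ beyond $\ln2$. The series shows that $\phi(\sqrt{\cdot})$ is convex and that $x^2/2\le\phi(x)\le x^2\ln2$. Hence $\psi^2$ is concave, and

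$$\psi_Q(M):=\min\{1,\sqrt{M/\ln2}\}\le\psi(M)\le\sqrt{2M}.$$

Finally, put

$$h=\sqrt{\frac{1+\ln N}{N}},\qquad \ell=1+\ln\frac1{1-\gamma}\quad(\gamma<1).$$

### B. Theorems on Trainability

We begin with a one-shot game, by which we mean a random pair $(A,Y)$ with $Y\in[Y_{\min},Y_{\max}]$. Let $X$ be a function of $A$ with $|X|\le1$ and $\mathbb EX=0$. It stands for a normalized component of the score.

**Theorem 1 (Trainability Theorem (1): one-shot game).** *For every discrete random variable $W$,*

$$\mathbb E\big[\mathbb E[X|W]^2\big]\le\psi(I(A;W))^2.$$

*Consequently $\mathbb E[Xf(W)]\le\sqrt{\operatorname{Var}f(W)}\,\psi(I(A;W))$ for bounded $f$. If $W$ is a function of $A$, both statements hold with $\psi_Q$ in place of $\psi$.*

The next theorem compares the bins with a finer partition. This partition is used only in the analysis.

**Theorem 2 (Trainability Theorem (2): one-shot game, two resolutions).** *Partition $\mathbb R$ into left-closed, right-open cells of common length $w\le\Delta$. Let $K$ be the cell containing $Y$, let $L$ be the set of cells containing an edge, and let $\tau=\mathbb E|\mathbb E[X|K]|$. For every $\mathcal R\subseteq L$,*

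$$\mathbb E[XY]\le\sqrt{\operatorname{Var}g(\tilde Y)}\,\psi(I(A;\tilde Y))+\frac\Delta2(1+|\mathcal R|)\tau+\Delta\Pr(K\in L\setminus\mathcal R)+w.$$

Our main theorem follows by using one fine partition for the whole episode.

**Theorem 3 (Trainability Theorem (3): multiple games, discounted).** *There is an absolute constant $C$ such that, for $Y_t=G_t$ and every $\gamma\in(0,1)$,*

$$\boxed{\;\|\nabla_\theta\eta'\|\le G_{\max}\,\sigma\min\{\psi(M),h\}+\kappa\,\frac{G_{\max}\Delta}2\;}\tag{4}$$

*where*

$$\kappa=\min\left\{1,\ \ 8\sqrt{\frac{B+\ell}N},\ \ C\ln B\sqrt{\frac\ell N}\right\}.$$

*Moreover, fix $B$ and $0<z<1/2$. For all $\gamma\in[1-2z,1-z]$ outside a set of Lebesgue measure at most $z^2$, (4) also holds with $\kappa=14\sqrt{(\ell+\ln B)/N}$. The exceptional set depends only on $B$ and $z$.*

Each term of (4) is at most the corresponding term of (2), and the gain can be polynomial in the horizon. For example, let $T\ge(1-\gamma)^{-1}$, $B\asymp\sqrt N$ and $M\le N^{-2}$. Both (2) and (3) are then of order $G_{\max}\Delta$. Since $\sigma\le B\Delta/2$, bound (4) is $O(G_{\max}\Delta N^{-1/2}\ln^{3/2}N)$.

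The reason for the gain is as follows. Binning misses the effect of an action that moves probability within bins. If the movement is visible on a fine partition of $G_0$, it uses up part of the entropy of that partition, and this entropy is available only once per episode. If it is not visible, a large error requires many clusters of probability to sit on bin edges. Relative to $G_0$, the edges at time $t$ have spacing $\gamma^t\Delta$. We show that two given clusters can therefore both lie on edges at no more than $1+\log_2B$ times.

**Theorem 4 (Trainability Theorem (4): undiscounted returns and action values).** *Let $\gamma\in(0,1]$.*

*(a) For $Y_t=G_t$, put $\kappa_0=\min\{1,\sqrt{2H(G_0)/N}\}$, where $H(G_0)$ is the Shannon entropy, taken to be infinite if $G_0$ is not discrete. Then*

$$\|\nabla_\theta\eta'\|\le G_{\max}\min\big\{\sigma\psi(M)+\kappa_0\Delta/2,\ (\sigma+\Delta/2)h\big\}.$$

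*(b) For $Y_t=Q_t$, we have $\|\nabla_\theta\eta'\|\le G_{\max}(\sigma\psi_Q(M)+\Delta/2)$.*

For $\gamma=1$ and integer rewards bounded by $R_{\max}$, part (a) gives $\kappa_0\le\sqrt{2\ln(2TR_{\max}+1)/T}$. Theorems 1–4 are proved in Appendix A.

### C. Optimality of the Bounds

**Theorem 5 (Optimality Theorem).** *Fix $T$ and the bins.*

*(a) Let $Y_t=G_t$, $\gamma<1$, $N\ge2$, $0\le\bar\sigma\le B\Delta/2$ and $\bar M\ge0$. Let $\Psi$ be the supremum of $\|\nabla_\theta\eta'\|/G_{\max}$ over all environments and policies with $\sigma\le\bar\sigma$ and $M\le\bar M$. Then, for an absolute constant $C'$,*

$$\frac{\mathcal E}{56}\le\Psi\le C'\sqrt\ell\,(\ln B)\,\mathcal E,\qquad\text{where }\ \mathcal E=\bar\sigma\min\Big\{\sqrt{\bar M},\frac1{\sqrt N}\Big\}+\frac\Delta{\sqrt N}.$$

*(b) Let $Y_t=G_t$, let $1\le m\le\min\{B,T\}$ be an integer, and let $0<\epsilon<1$. If $0\le1-\gamma\le\epsilon4^{-m}/(2T^2)$, there is an example with $M=0$ and*

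$$\|\nabla_\theta\eta'\|\ge(1-\epsilon)\frac{G_{\max}\Delta}6\sqrt{\frac mT}.$$

*When $m=T$, the lower bound improves to $(1-\epsilon)G_{\max}\Delta/2$.*

*(c) Let $Y_t=Q_t$, $\gamma\in(0,1]$, $p\in[0,1]$ and $k\in\{1,\dots,B-1\}$. Examples with $M=p\ln2$ and $\sigma=\sqrt p\,k\Delta/2$ come arbitrarily close to equality in Theorem 4(b).*

*All the lower bounds use finite environments and the reference policy.*

Part (a) determines the best possible bound in terms of $\sigma$, $M$, $\Delta$ and $N$, up to logarithmic factors.

Part (b) shows that for $\gamma=1$ and $B\ge T$ the error $G_{\max}\Delta/2$ cannot be reduced at all. It also shows that $\sqrt\ell$ in Theorem 3 cannot be replaced by a smaller power of $\ell$. To see this, take $\ln T\le m=B\le T$, $\epsilon=1/2$ and $1-\gamma=4^{-B-1}T^{-2}$. Then $\ell\asymp B$, $N\asymp T$, and any valid $\kappa$ is at least a constant times $\sqrt{\ell/N}$.

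Theorem 5 is proved in Appendix B.

### D. Initialization-time Probabilistic Prescreening

**Corollary 1.** *In the setting of Theorem 3, let $\theta$ be random, with $G_{\max}$ and the bins fixed and $\sigma^2\le\bar V$ almost surely. For every $\epsilon>\kappa G_{\max}\Delta/2$,*

$$\Pr\big(\|\nabla_\theta\eta'\|\ge\epsilon\big)\le\Pr\left(M\ge\frac{(\epsilon-\kappa G_{\max}\Delta/2)^2}{2G_{\max}^2\bar V}\right).$$

*Proof.* Use $\psi(M)\le\sqrt{2M}$ in (4) and solve for $M$. ∎

The prescreening rule of [1] rests on the same inequality with $\kappa=1$. It therefore extends to gradient thresholds smaller by the factor $\kappa$.

## IV. Numerical Examples

We evaluate the constants in two settings. No new simulations are involved.

The CartPole experiments of [1] have $\gamma=1$ and $T=180$. We pad terminated episodes with zero rewards. The total return takes at most 180 values, so Theorem 4(a) applies with $\kappa_0<0.25$ and $h<0.19$. The term that dominates the bound in those experiments is thus reduced more than fourfold.

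For $\gamma=1-10^{-5}$, $T=10^6$ and $B=256$, Theorem 3 gives $\kappa<0.42$ for arbitrary real rewards.

## V. Conclusion and Future Works

### A. Summary and Value of Findings

For discounted returns, MI-TET controls the policy gradient with a binning error of order $G_{\max}\Delta/\sqrt N$, up to logarithms. The full bound (4) is optimal to the same accuracy. For general undiscounted returns and for action values, the error $G_{\max}\Delta/2$ is unavoidable.

### B. Limitations and Future Directions

A factor $\sqrt\ell\ln B$ separates the two sides of Theorem 5(a). Our proof gives $C=3\times10^5$, so that entry of $\kappa$ is of asymptotic interest only. Estimates specific to two logarithms [16] should lower it. The entries with constants 8 and 14 also need long horizons to fall below one. Finally, like (2), our bounds concern the exact value of $M$, and they do not cover errors from finite samples or from discretizing the state.

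## Appendix A: Proofs of the Trainability Theorems

### 1. One-shot games

**Proof of Theorem 1.** Let $\mu=\mathbb E[X|W]$, and draw a sign $\xi$ with $\mathbb E[\xi|A,W]=X$. Then $\xi$ is uniform, $\mathbb E[\xi|W]=\mu$, and $\xi$ is independent of $W$ given $A$. Data processing and the convexity of $\phi(\sqrt\cdot)$ give

$$I(A;W)\ge I(\xi;W)=\mathbb E\phi(\mu)\ge\phi\big(\sqrt{\mathbb E\mu^2}\big).$$

This is the first claim. The second follows by applying Cauchy–Schwarz to $\mathbb E[Xf(W)]=\mathbb E[\mu\,(f(W)-\mathbb Ef(W))]$.

Now suppose $W$ is a function of $A$, so that $I(A;W)=H(W)$. We must show $\mathbb E\mu^2\le H(W)/\ln2$. Let $1-p$ be the probability of the most likely value of $W$. If $p\ge1/2$, then $H(W)\ge\ln2$ and we are done.

If $p<1/2$, concavity of the binary entropy gives $H(W)\ge2p\ln2$. Since $\mathbb E\mu=0$ and $|\mu|\le1$, we have $|\mu|\le p/(1-p)$ at the most likely value. Hence $\mathbb E\mu^2\le p+p^2/(1-p)\le2p$. ∎

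**Proof of Theorem 2.** Let $y^-$ be the left endpoint of the cell containing $y$, and define

$$F(y)=\mathbb E[X\mathbf 1\{Y\ge y\}],\qquad \bar F(y)=\mathbb E[X\mathbf 1\{Y\ge y^-\}].$$

We have $|F(y)-\bar F(y)|\le\Pr(y^-\le Y<y)$, and the integral of the right side is at most $w$. Since $\mathbb EX=0$,

$$\mathbb E[XY]=\int_{Y_{\min}}^{Y_{\max}}F\le\int_{Y_{\min}}^{Y_{\max}}\bar F+w.$$

The step function $\bar F$ has total variation $\sum_i|\mathbb E[X\mathbf 1\{K=i\}]|=\tau$, and it vanishes near $\pm\infty$. In particular $|\bar F|\le\tau/2$.

Cut $[Y_{\min},Y_{\max}]$ into $2B$ half-bins. On a half-bin adjacent to an edge $b_k$, the function $\bar F$ is at most $\bar F(b_k)$ plus its variation on that half-bin. On each of the two outermost half-bins, $\bar F$ is at most its variation over that half-bin together with the adjoining unbounded ray. Summing gives

$$\int_{Y_{\min}}^{Y_{\max}}\bar F\le\Delta\sum_{k=2}^B\bar F(b_k)+\frac\Delta2\tau.$$

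Each cell contains at most one edge. For the $|\mathcal R|$ edges in cells of $\mathcal R$, use $\bar F(b_k)\le\tau/2$. Let $\mathcal P$ index the other edges. For these, use $\bar F(b_k)\le F(b_k)+\Pr(K\text{ is the cell of }b_k)$. The probabilities sum to $\Pr(K\in L\setminus\mathcal R)$.

It remains to bound

$$\Delta\sum_{k\in\mathcal P}F(b_k)=\mathbb E[Xf(\tilde Y)],\qquad f(i)=\Delta\,\#\{k\in\mathcal P:k\le i\}.$$

Since $|f(i)-f(j)|\le|g(i)-g(j)|$, we have $\operatorname{Var}f(\tilde Y)\le\operatorname{Var}g(\tilde Y)$. Theorem 1 completes the proof. ∎

### 2. Multiple games and the proof of Theorem 4

Choose a unit vector $u$ with $\langle u,\nabla_\theta\eta'\rangle=\|\nabla_\theta\eta'\|$, and put

$$X_t=\langle u,\nabla_\theta\ln\pi_\theta(A_t|S_t)\rangle/G_{\max}.$$

Let $\mathcal F_t$ be the history $(S_0,A_0,\dots,S_t)$. Then $|X_t|\le1$ and $\mathbb E[X_t|\mathcal F_t]=0$. By (1),

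$$D:=\|\nabla_\theta\eta'\|/G_{\max}=\sum_tc_tD_t,\qquad D_t=\mathbb E[X_tY_t].$$

We also have

$$G_0=P_t+\gamma^tG_t,\tag{A1}$$

where $P_t=\sum_{j<t}\gamma^jR(S_j,A_j)$ is determined by $\mathcal F_t$.

*The information term.* By the Markov property, the law of $(A_t,Y_t)$ given $\mathcal F_t$ depends only on $S_t$. Let $\Phi_t$ be the value of $\sqrt{\operatorname{Var}g(\tilde Y_t)}\,\psi(I(A_t;\tilde Y_t))$ under this conditional law. Cauchy–Schwarz and the concavity of $\psi^2$ give

$$\sum_tc_t\mathbb E\Phi_t\le\sigma\psi(M).\tag{A2}$$

Write $e_t=Y_t-g(\tilde Y_t)$. By Theorem 1,

$$D_t\le\mathbb E\Phi_t+\mathbb E[X_te_t]\le\mathbb E\Phi_t+\Delta/2.\tag{A3}$$

For $Y_t=Q_t$, the bin index is a function of $A_t$ given $S_t$. Since $\psi_Q^2$ is also concave, the same argument applies with $\psi_Q$. This proves Theorem 4(b). For the rest of this appendix, $Y_t=G_t$.

*The entropy budget.* For a discrete variable $W$ of finite entropy, define

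$$\tau_t(W)=\mathbb E\big[\,|\mathbb E[X_t|\mathcal F_t,W]|\ \big|\ \mathcal F_t\big].$$

Jensen's inequality and Theorem 1 give

$$\mathbb E\tau_t(W)^2\le2I(A_t;W|\mathcal F_t)\le2\big(H(W|\mathcal F_t)-H(W|\mathcal F_{t+1})\big).$$

Since $c_t\le1/N$, summing yields

$$\sum_tc_t\mathbb E\tau_t(W)^2\le2H(W)/N.\tag{A4}$$

By (A1), $e_t$ is determined by $\mathcal F_t$ and $G_0$. If $H(G_0)<\infty$, it follows that $\mathbb E[X_te_t]\le\frac\Delta2\mathbb E\tau_t(G_0)$. Then (A2)–(A4) and Cauchy–Schwarz give $D\le\sigma\psi(M)+\kappa_0\Delta/2$.

*The horizon bound.* Let $v_t=\mathbb E\operatorname{Var}(G_t|S_t)$ and $v_T=0$. The law of total variance and the Markov property give

$$v_t=\mathbb E\operatorname{Var}(Q_t|S_t)+\gamma^2\mathbb E\operatorname{Var}(G_{t+1}|S_t,A_t)\ge D_t^2+\gamma^2v_{t+1},$$

where we used $D_t=\mathbb E[X_t(Q_t-\mathbb E[Q_t|S_t])]$.

Put $N_t=\sum_{j\le t}\gamma^j$ and $N_{-1}=0$, so that $N_t-\gamma N_{t-1}=1$. Then

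$$\sum_t\gamma^tN_tD_t^2\le\sum_t\gamma^t(N_t-\gamma N_{t-1})v_t=N\sum_tc_tv_t\le N(\sigma+\Delta/2)^2.$$

The last step is Minkowski's inequality with $|e_t|\le\Delta/2$. For $t\ge1$ we have $\gamma^t/N_t\le\ln(N_t/N_{t-1})$, so $\sum_t\gamma^t/N_t\le1+\ln N$. Cauchy–Schwarz now gives

$$D\le(\sigma+\Delta/2)h.\tag{A5}$$

This completes the proof of Theorem 4. ∎

### 3. Counting incidences between cells and edges

Let $\gamma<1$, and let $\mathcal T$ be the set of integers $t\ge0$ with $\gamma^t\ge1-\gamma$. Every $t\in\mathcal T$ satisfies $t\le(1-\gamma)^{-2}$. For $0<\delta\le(1-\gamma)/4$, define

$$r(\delta)=\max_{x>0}\#\big\{t\in\mathcal T:\ |\gamma^{-t}x-k|\le\delta\text{ for some }k\in\{1,\dots,B-1\}\big\}$$

and

$$H_\delta=\ln\Big(1+\frac B{(1-\gamma)\delta}\Big).$$

Taking $x=1$ shows that $r(\delta)\ge1$.

**Lemma 1.** *For every such $\delta$,*

$$D\le\sigma\psi(M)+\frac\Delta2\cdot\frac{3\sqrt{2H_\delta}+2\sqrt{2r(\delta)}+3/2}{\sqrt N}.\tag{A6}$$

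*Proof.* Write $r=r(\delta)$, and let $\sum'$ denote summation over $t\in\mathcal T$ with $t<T$. The omitted times have total weight at most $1/N$, because their values $\gamma^t$ form a geometric series whose first term is below $1-\gamma$.

*Step 1: one partition for all times.* Put $w=(1-\gamma)\delta\Delta$. For $i\in\mathbb Z$, let cell $i$ be $Y_{\min}+[iw,(i+1)w)$. Let $K$ be the index of the cell containing $G_0$. It takes at most $1+B\Delta/w$ values, so $H(K)\le H_\delta$.

Let $L_t$ be the set of cells containing one of the points $P_t+\gamma^tb_k$, $2\le k\le B$. This set is determined by $\mathcal F_t$. Given $\mathcal F_t$, relation (A1) turns our partition into a partition for $G_t$. For $t\in\mathcal T$ its cells have length $\gamma^{-t}w\le\delta\Delta$, and $L_t$ indexes exactly those that contain an edge.

*Step 2: two cells rarely meet edges together.* Suppose $i<j$ both belong to $L_t$, where $t\in\mathcal T$. Then $|\gamma^tk\Delta-(j-i)w|\le w$ for some $k\in\{1,\dots,B-1\}$. Thus $|k-\gamma^{-t}x|\le\delta$, where $x=(j-i)w/\Delta$ does not depend on $t$. On every trajectory, therefore,

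$$\sum\nolimits'c_t\mathbf 1\{i,j\in L_t\}\le r/N\qquad(i\ne j).\tag{A7}$$

*Step 3: few cells meet edges often.* Put $\vartheta=\sqrt{2r/N}$ and

$$\mathcal R_t=\Big\{i\in L_t:\ \sum_{s\le t}c_s\mathbf 1\{i\in L_s\}>\vartheta\Big\}.$$

This set is also determined by $\mathcal F_t$. By considering the last time at which $K\in L_t\setminus\mathcal R_t$, we see that on every trajectory

$$\sum\nolimits'c_t\mathbf 1\{K\in L_t\setminus\mathcal R_t\}\le\vartheta.\tag{A8}$$

Fix a trajectory. Let $\mathcal R$ be the union of the sets $\mathcal R_t$ over the retained times. Put $n_t=|L_t\cap\mathcal R|$ and $U=(\sum'c_tn_t^2)^{1/2}$. The definition of $\mathcal R_t$ and Cauchy–Schwarz give

$$\vartheta|\mathcal R|\le\sum\nolimits'c_tn_t\le U.$$

Counting ordered pairs of cells with (A7),

$$U^2=\sum\nolimits'c_tn_t+\sum\nolimits'c_tn_t(n_t-1)\le U+\frac rN|\mathcal R|^2\le U+\frac{U^2}2.$$

Hence $U\le2$. Since $|\mathcal R_t|\le n_t$, Minkowski's inequality gives

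$$\sum\nolimits'c_t(1+|\mathcal R_t|)^2\le9.\tag{A9}$$

*Step 4: summation.* At each retained time, apply Theorem 2 conditionally on $\mathcal F_t$ with the set $\mathcal R_t$. This gives

$$D_t\le\mathbb E\Phi_t+\frac\Delta2\mathbb E\big[(1+|\mathcal R_t|)\tau_t(K)\big]+\Delta\Pr(K\in L_t\setminus\mathcal R_t)+\delta\Delta.$$

At the omitted times use (A3). Now sum with weights $c_t$. Bound the first terms by (A2), the second by Cauchy–Schwarz with (A4) and (A9), and the third by (A8). The result is

$$D\le\sigma\psi(M)+\frac\Delta2\Big(3\sqrt{2H_\delta/N}+2\vartheta+2\delta+\frac1N\Big).$$

Finally, $1\le N\le(1-\gamma)^{-1}$ gives $2\delta+1/N\le3/(2\sqrt N)$. ∎

### 4. The arithmetic estimate

We use the following special case of Matveev's theorem [12], in the form given in [13, Theorem 9.4]. Let $\alpha,\alpha'>1$ be rationals with numerators and denominators at most $B$, where $B\ge2$. Let $d,d'$ be nonzero integers of absolute value at most $n$. If $\alpha^d\alpha'^{\,d'}\ne1$, then

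$$|\alpha^d\alpha'^{\,d'}-1|\ge\exp\big(-c_*(1+\ln n)\ln^2B\big),\qquad c_*=8\times10^8.\tag{A10}$$

**Lemma 2.**

*(i) For every $\delta\le(1-\gamma)/4$, we have $r(\delta)\le B-1$.*

*(ii) For $\delta=\exp(-3c_*\ell\ln^2B)$, we have $r(\delta)\le1+\log_2B$.*

*(iii) For $0<z<1/2$ and $\delta=z^4/(4B^2)$, we have $r(\delta)=1$ for all $\gamma\in[1-2z,1-z]$ outside a set of measure at most $z^2$.*

*Proof.* The values of $\delta$ in (ii) and (iii) are at most $(1-\gamma)/4$. Fix $x>0$. Let $t_0<\dots<t_{r-1}$ be the times counted for this $x$, and let $k_0,\dots,k_{r-1}$ be the corresponding integers. For $i<j$,

$$\gamma^{-t_j}x-\gamma^{-t_i}x\ge(1-\gamma)\gamma^{-t_j}x\ge(1-\gamma)(1-\delta)>2\delta.$$

So the $k_i$ are strictly increasing, which proves (i).

For the other parts assume $r\ge2$. Put $\lambda=\ln(1/\gamma)$, $\alpha_i=k_i/k_0$ and $d_i=t_i-t_0$. Since $|\ln(\gamma^{-t_i}x/k_i)|\le2\delta$, for $i\ge1$ we have

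$$|\ln\alpha_i-d_i\lambda|\le4\delta,\qquad 1\le d_i\le(1-\gamma)^{-2}=e^{2\ell-2}.\tag{A11}$$

(ii) Eliminating $\lambda$ gives $|d_i\ln\alpha_1-d_1\ln\alpha_i|\le8\delta e^{2\ell-2}\le1$. Consequently

$$|\alpha_1^{d_i}\alpha_i^{-d_1}-1|\le16\delta e^{2\ell-2}\le\delta e^{3\ell}<\exp(-2c_*\ell\ln^2B).$$

By (A10) with $n=e^{2\ell-2}$, this forces $\alpha_i^{d_1}=\alpha_1^{d_i}$.

Since $\alpha_1>1$, some prime $p$ has $\operatorname{ord}_p\alpha_1>0$. The nonnegative integers

$$\operatorname{ord}_pk_i=\operatorname{ord}_pk_0+\frac{d_i}{d_1}\operatorname{ord}_p\alpha_1\qquad(0\le i\le r-1)$$

are then strictly increasing. Hence $p^{r-1}$ divides $k_{r-1}$, and $2^{r-1}\le B$.

(iii) There are at most $B^2/(2z^2)$ possible triples $(k_0,k_1,d_1)$. By (A11), each confines $\lambda$, and hence $\gamma=e^{-\lambda}$, to an interval of length at most $8\delta$. These intervals have total length at most $z^2$. ∎

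### 5. Proof of Theorem 3

We bound the numerator in (A6) for each choice of $\delta$ in Lemma 2.

For (i), take $\delta=(1-\gamma)/4$. Then $H_\delta\le\ln B+2\ell$. By Cauchy–Schwarz and $\frac12\ln B\le B/5$, the numerator is at most

$$6\sqrt{\ell+\tfrac12\ln B}+\sqrt8\sqrt{B-1}+\tfrac32\le\sqrt{46.25}\,\sqrt{\ell+\tfrac65B}\le8\sqrt{B+\ell}.$$

For (ii), we have $H_\delta\le4c_*\ell\ln^2B$ and $r\le1+\log_2B$. The numerator is at most $C\sqrt\ell\ln B$ with $C=3\times10^5$.

For (iii), the inequality $z\ge(1-\gamma)/2$ gives

$$H_\delta\le\ln\big(65B^3(1-\gamma)^{-5}\big)\le5(\ell+\ln B).$$

With $r=1$, the numerator is at most $14\sqrt{\ell+\ln B}$.

Together with (A2) and (A3), which cover $\kappa=1$, this proves $D\le\sigma\psi(M)+\kappa\Delta/2$ for every stated value of $\kappa$. Each of these values is at least $h$, because $h\le\min\{1,\sqrt{\ell/N}\}$. So (A5) also gives $D\le\sigma h+\kappa\Delta/2$. The smaller of the two bounds is (4). ∎

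## Appendix B: Proof of the Optimality Theorem

We use the reference policy throughout. In (a) and (b) the state records the time and the entire history. The likelihood-ratio formula gives

$$D=\frac1N\Big|\mathbb E\Big[G_0\sum_tA_t\Big]\Big|.$$

Given constants $y_0,\dots,y_{T-1}$ and $y_T=0$, adding the reward $y_t-\gamma y_{t+1}$ at each time $t$ shifts $G_t$ by $y_t$ and leaves $D$ unchanged. We call the $y_t$ offsets.

A sum $\Sigma_n$ of $n$ independent uniform signs has $\mathbb E\Sigma_n^2=n$ and $\mathbb E\Sigma_n^4\le3n^2$. Hölder's inequality therefore gives $\mathbb E|\Sigma_n|\ge\sqrt{n/3}$.

**(a)** The upper bound follows from (4), since

$$\min\{\psi(M),h\}\le\sqrt{2\ell}\,\min\{\sqrt M,N^{-1/2}\}.$$

For the lower bound, let $n=\lfloor N/2\rfloor$. Then $N/4\le n\le T-1$ and $\gamma^n\ge1-n(1-\gamma)\ge1/2$. Fix $\rho>0$ and $\epsilon\in[0,1]$. On entering time $n$, the environment draws a sign $\xi$ with conditional mean $\epsilon\operatorname{sgn}(A_0+\dots+A_{n-1})$, where $\operatorname{sgn}0=0$. It pays $\rho\xi$ at time $n$.

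With a constant offset $y$, we have $G_t=y+\gamma^{n-t}\rho\xi$ for $t\le n$, and $G_t=y$ afterwards. Hence

$$D=\frac{\gamma^n\rho\epsilon\,\mathbb E|\Sigma_n|}N\ge\frac{\rho\epsilon}{7\sqrt N},\qquad\sigma\le\rho+\frac\Delta2.$$

For $t\ge n$ the state determines $G_t$. Data processing and the chain rule therefore give

$$M\le\frac1N\sum_{t<n}I(A_t;\xi\mid A_0,\dots,A_{t-1})=\frac{I(A_0,\dots,A_{n-1};\xi)}N\le\frac{\phi(\epsilon)}N\le\frac{\epsilon^2}N.$$

First take $\rho=\Delta/4$, $\epsilon=1$ and $y=g(1)$. All returns lie in the first bin, so $\sigma=M=0$, and $\Psi\ge\Delta/(28\sqrt N)$. If $\bar\sigma<\Delta$, this is already at least $\mathcal E/56$.

If $\bar\sigma\ge\Delta$, also take $\rho=\bar\sigma/2$, $\epsilon=\min\{1,\sqrt{N\bar M}\}$ and $y=(Y_{\min}+Y_{\max})/2$. The returns stay in range, $\sigma\le\bar\sigma$ and $M\le\bar M$. Thus

$$\Psi\ge\frac{\bar\sigma}{14}\min\{\sqrt{\bar M},N^{-1/2}\}.$$

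Averaging the two lower bounds gives $\Psi\ge\mathcal E/56$.

**(b)** Let $q$ be the largest odd integer at most $T/m$, so that $q\ge T/(3m)$. Split the first $mq$ steps into $m$ blocks of length $q$. Let $\xi_j$ be the majority action in block $j$. At the last step $t_j$ of that block, pay $\rho_j\xi_j$, where

$$\rho_j=\frac\Delta2(1-\epsilon4^{-j}).$$

Use the offset $g(1)+(m-j)\Delta/2$ during block $j$, and $g(1)$ after the last block.

Let $\nu_j=\#\{i>j:\xi_i=1\}$. For $t$ in block $j$,

$$G_t=y_t+\sum_{i\ge j}\gamma^{t_i-t}\rho_i\xi_i=g(1+\nu_j)+\frac\Delta2\big[(1-\epsilon4^{-j})\xi_j+\zeta_t\big],$$

where

$$|\zeta_t|\le\epsilon\sum_{i>j}4^{-i}+mT(1-\gamma)\le\Big(\frac13+\frac12\Big)\epsilon4^{-j}.$$

The bracket therefore lies strictly between $-1$ and $1$. So $G_t$ lies in bin $1+\nu_j\le B$. This index depends only on actions in later blocks, and it is independent of $(S_t,A_t)$. After the last block $G_t$ is constant. Hence $M=0$.

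On the other hand, $N\le T$ and $\gamma^{t_j}\ge1-T(1-\gamma)\ge1-\epsilon/8$. Thus

$$D=\frac1N\sum_{j=1}^m\gamma^{t_j}\rho_j\,\mathbb E|\Sigma_q|\ge(1-\epsilon)\frac\Delta2\cdot\frac mT\,\mathbb E|\Sigma_q|.$$

The first claim follows from $\mathbb E|\Sigma_q|\ge\frac13\sqrt{T/m}$. If $m=T$, then $q=1$ and $\mathbb E|\Sigma_q|=1$, which gives the second.

**(c)** Let $S_t=(t,\omega_t)$, where the $\omega_t$ are independent Bernoulli$(p)$ variables unaffected by the actions. Then $Q_t$ equals the immediate reward plus a constant depending only on $t$. So, for any $0<\epsilon<\Delta$, the rewards can be chosen to give

$$Q_t=\begin{cases}b_1,&A_t=-1,\\ b_1+(1+k\omega_t)\Delta-\epsilon,&A_t=+1.\end{cases}$$

These values lie in bins $1$ and $1+k\omega_t$. Hence $M=p\ln2$ and $\sigma=\sqrt p\,k\Delta/2$. By (1),

$$D=\frac{(1+kp)\Delta-\epsilon}2=\sigma\psi_Q(M)+\frac\Delta2-\frac\epsilon2.$$

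Letting $\epsilon\to0$ completes the proof. ∎
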